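\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem*{assumpC}{Assumption C}
\newtheorem*{assumpD}{Assumption D}
\newtheorem*{assumpDD}{Assumption D$^+$}
\newtheorem*{assumpE}{Assumption E}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Op}{O_{\P}}
\newcommand{\op}{o_{\P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathscr{R}_n}
\allowdisplaybreaks

\title{Optimal Changepoint Detection in Linear Relations\\ with Known or Unknown Error Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
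\maketitle

\begin{abstract}
A change of size $\delta$ in the slope of a functional errors-in-variables model is to be detected from $n$ weakly dependent and non-stationary observations. The tests of Pe\v{s}ta (2019) require the error covariance matrix up to a scalar, and we show that they cannot see changes of order $o(n^{-1/4})$. A self-normalized test with an explicit critical value is constructed, which attains the optimal rate $n^{-1/2}$ in that setting. It also applies when the covariance matrix is known approximately or not at all. For these cases, the designs are divided into three types and the detection boundary of each type is found. With a completely unknown covariance matrix, the first type still admits the rate $n^{-1/2}$, the second admits $n^{-1/4}$, and the third can conceal a change of fixed size. Matching lower bounds are proved for all tests. Changepoints whose distance from an end of the sample is $o(n)$ are covered as well.
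\end{abstract}

\section{Introduction and main aims}
When both sides of a linear relation are observed with noise, a change of the slope has to be distinguished from a change in the unobserved inputs. \citet{P19} proposed two tests for this problem that allow a time-varying design and dependent, non-stationary errors; see also \citet{P21}. They compare the \emph{smallest eigenvalues} of partial Gram matrices, and they assume that the error covariance matrix is known up to a scalar. For one regressor and spherical errors, the detectability condition in \citet[Theorem~4.2]{P19} reduces to $n^{1/4}|\delta|\to\infty$.

Our \emph{main aim} is to find the smallest detectable change, and to determine how it depends on what is known about the errors. Let $\varrho\in[0,1]$ be the relative precision to which the shape of the error covariance matrix is known. The setting of \citet{P19} is $\varrho=0$, while $\varrho=1$ means that nothing is known. With $p$ regressors, the detection boundary for the least favorable design turns out to be
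\begin{equation}\label{eq:worst}
\max\{n^{-1/2},\min(\varrho,n^{-1/4})\}\quad\text{if }p=1,\qquad\qquad\max\{n^{-1/2},\varrho\}\quad\text{if }p\ge2 .
\end{equation}
Thus the rate $n^{-1/4}$ improves to $n^{-1/2}$ in the original setting, and for $p=1$ the original rate is available with no knowledge of the covariance matrix. We also find the boundary for each limiting design separately. For many designs, including those simulated by \citet{P19}, it equals $n^{-1/2}$ even if $\varrho=1$.

Several other approaches are related. \citet{CH97} studied a likelihood ratio test in a parametric structural model. The moment-based tests of \citet{A93} have root-$n$ local power when the limiting moments do not vary in time and the long-run variance is estimated consistently. For endogenous regressors, \citet{HHB12} use external instruments. \citet{PY15} use the least squares coefficient, which in our model also moves when only the design changes. Early and late changes in regression without measurement errors are treated by \citet{HMR21}. We know of no earlier detection boundary for an incompletely known error covariance matrix in the present model.

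Some of our ingredients are borrowed. The idea that shifts in second moments identify a slope is found in \citet{R03} and \citet{MM14}. Testing a moment condition at each candidate parameter goes back to \citet{AR49}. Self-normalized changepoint tests were developed by \citet{SZ10}. Our normalizer combines a small number of heterogeneous blocks, as in \citet{IM10}, with Hotelling's statistic under symmetry, as in \citet{EE70}. Recently, \citet{HM26} obtained a conservative pivotal calibration for changes in a scalar mean under non-stationarity, also by maximizing over a family of normalizers.

\subsection{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:eig} lists the assumptions and shows the limitation of the eigenvalue tests. The new test and the main theorems are in Section~\ref{sec:test}. Section~\ref{sec:appl} applies them to particular designs and derives~\eqref{eq:worst}. After the conclusions, Appendix~\ref{sec:proofs} contains the proofs.

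\section{Changepoint in errors-in-variables}\label{sec:model}
For $i=1,\dots,n$, we observe $X_i\in\R^p$ and $Y_i\in\R$ satisfying
\begin{equation}\tag{$\mathcal M$}
X_i=z_i+\Theta_i,\qquad Y_i=z_i^\top(\beta+\delta\chi_i)+\varepsilon_i,\qquad \chi_i:=\mathbf 1\{i>\tau\}.
\end{equation}
The $z_i$ are unknown constants, $(\Theta_i,\varepsilon_i)$ are random errors, and $p$ is fixed. The \emph{null hypothesis} $\mathcal H_0$ is $\delta=0$. The \emph{alternative} $\mathcal H_A$ is $\delta\ne0$ with an unknown changepoint $1\le\tau<n$. Parameters, design, and errors may depend on $n$ unless stated otherwise. Norms are Euclidean for vectors and spectral for matrices, and $[x]$ is the integer part of $x$.

Fix a positive definite \emph{working matrix} $\Sigma$ of order $p+1$, and standardize the data by
\[
W_i:=\Sigma^{-1/2}\begin{bmatrix}X_i\\Y_i\end{bmatrix}=\mu_i+e_i,\qquad
\mu_i:=A(\beta+\delta\chi_i)z_i,\qquad A(\beta):=\Sigma^{-1/2}\begin{bmatrix}\bm I_p\\ \beta^\top\end{bmatrix}.
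\]
Under $\mathcal H_0$, all the means $\mu_i$ lie in one hyperplane through the origin. Under $\mathcal H_A$, the hyperplane turns after time $\tau$.

\section{Resolution of the smallest eigenvalue}\label{sec:eig}
\subsection{Assumptions}
We start with the errors. The constants in this assumption do not depend on $n$.

\begin{assumpE}
The $e_i$ have mean zero and a common unknown covariance matrix $\Omega$. For a known $\varrho\equiv\varrho(n)\in[0,1]$ and some unknown $\sigma^2>0$,
\begin{equation}\label{eq:rho}
\|\Omega-\sigma^2\bm I\|\le\varrho\sigma^2 .
\end{equation}
There are $C_E,\omega,\varpi>0$ with $\omega\varpi>4$ such that the strong mixing coefficients of $\{e_i\}$ satisfy $\alpha_e(k)\le C_Ek^{-1-\varpi}$, and $\E\|e_i\|^{4+\omega}$, $\|\Omega^{-1}\|$, $\|z_i\|$, $\|\beta\|$, $\|\delta\|$ are at most $C_E$.
\end{assumpE}

For $\varrho=0$, the errors $(\Theta_i,\varepsilon_i)$ have covariance matrix $\sigma^2\Sigma$. For $\varrho=1$, relation~\eqref{eq:rho} is no restriction, since one can take $\sigma^2=\|\Omega\|$.

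In one respect, Assumption~E is stronger than its counterpart in \citet{P19}, where $\omega\varpi>2$ is stated. Squared errors have moments of order $2+\omega/2$, so the usual invariance principle for them already asks for $\sum_k\alpha_e(k)^{\omega/(4+\omega)}<\infty$, which corresponds to $\omega\varpi>4$. Remark~\ref{rem:mix} shows that the constant $4$ cannot be lowered in our results.

The \emph{design assumption} is that of \citet{P19}.

\begin{assumpD}
The limits $\Delta_s:=\lim_n n^{-1}\sum_{i\le ns}z_iz_i^\top$ exist for $s\in[0,1]$. Both $\Delta_s$ and $\Delta_1-\Delta_s$ are positive definite for $s\in(0,1)$.
\end{assumpD}

Since the $z_i$ are bounded, $\Delta_s=\int_0^s\Gamma(u)\,du$ for a bounded positive semidefinite function $\Gamma$. We call it the \emph{design profile}. The following rate is used only for the classification of profiles.

\begin{assumpDD}
Assumption~D holds and $\max_{k\le n}\|\sum_{i\le k}z_iz_i^\top-n\Delta_{k/n}\|=O(\sqrt n)$.
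\end{assumpDD}

The \emph{changepoint assumption} allows $\tau/n$ to approach $0$ or $1$. It follows from Assumption~D if $\tau=[n\zeta]$ with $\zeta\in(0,1)$.

\begin{assumpC}
We have $m:=\min(\tau,n-\tau)\to\infty$. The smallest eigenvalue of $m^{-1}\sum z_iz_i^\top$ is eventually bounded away from zero, both for the sum over the first $[m/2]$ indices and for the sum over the last $[m/2]$ indices.
\end{assumpC}

\subsection{The rate of the eigenvalue tests}
Let $\lambda_k$ and $\widetilde\lambda_k$ be the smallest eigenvalues of $\sum_{i\le k}W_iW_i^\top$ and $\sum_{i>k}W_iW_i^\top$. The statistics of \citet{P19} are
\begin{align*}
\mathscr S_n&=\max_{k<n}\frac{|\lambda_k-\frac kn\lambda_n|}{\max_{i<k}|\lambda_i-\frac ik\lambda_k|+\max_{i>k}|\widetilde\lambda_i-\frac{n-i}{n-k}\widetilde\lambda_k|},\\
\mathscr T_n&=\sum_{k<n}\frac{(\lambda_k-\frac kn\lambda_n)^2}{\sum_{i<k}(\lambda_i-\frac ik\lambda_k)^2+\sum_{i>k}(\widetilde\lambda_i-\frac{n-i}{n-k}\widetilde\lambda_k)^2}.
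\end{align*}
No sharper analysis of these statistics can improve on the rate $n^{-1/4}$.

\begin{proposition}\label{prop:blind}
Let Assumptions~D and~E hold with $\varrho=0$, where $\beta$ and the error sequence do not depend on $n$. Suppose that $n^{-1}\mathsf{Var}\sum_{i\le n}(\varepsilon_i-\Theta_i^\top\beta)^2$ has a positive limit. If $\tau=[n\zeta]$, $\zeta\in(0,1)$, and $\|\delta\|=o(n^{-1/4})$, then $\mathscr S_n$ and $\mathscr T_n$ have the same limit distributions under $\mathcal H_A$ as under $\mathcal H_0$.
\end{proposition}

\section{Nuisance-parameter-free detection}\label{sec:test}
Let $b$ be a unit normal of the hyperplane under $\mathcal H_0$. Then
\begin{equation}\label{eq:moment}
\E\,W_iW_i^\top b=\Omega b\quad\text{for every }i,
\end{equation}
whatever the design. The smallest eigenvalue monitors only the component of~\eqref{eq:moment} along $b$, which responds to a change quadratically. The other components respond linearly. We therefore ask whether \emph{some} admissible pair $(b,c)$ makes all the vectors $W_iW_i^\top b-c$ look centered.

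\subsection{Changepoint test statistic}
For $j\ge1$ and $1\le k\le2^j$, define the dyadic interval of level $j$ and its rank from the nearer end,
\[
I_{j,k}:=\{i:(k-1)n2^{-j}<i\le kn2^{-j}\},\qquad k^*:=\min(k,2^j+1-k).
\]
Put $\hat\lambda:=\min_{k=1,2}\lambda_{\min}\big(|I_{1,k}|^{-1}\sum_{i\in I_{1,k}}W_iW_i^\top\big)$. The \emph{admissible set} $\mathcal N$ consists of all $(b,c)\in\R^{p+1}\times\R^{p+1}$ with $\|b\|=1$ such that
\begin{equation}\label{eq:N}
\|c-sb\|\le\varrho s\ \text{ for some }s\ge0,\qquad
\frac{1-\varrho}n\sum_{i=1}^n(b^\top W_i)^2\le(1+\varrho+n^{-1/4})\hat\lambda .
\end{equation}
For an index set $J$, let $S_J:=\sum_{i\in J}(W_iW_i^\top b-c)$. For $I=I_{j,k}$ and $h\ge1$, let
\begin{equation}\label{eq:Q}
Q_{j,k,h}(b,c):=S_I^\top\Big(\sum_JS_JS_J^\top+|I|\hat\lambda^2\bm I\Big)^{-1}S_I ,
\end{equation}
where $J$ runs over the $2^h$ intervals of level $j+h$ inside $I$. Our \emph{test statistic} is
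\begin{equation}\label{eq:R}
\Rn:=\inf_{(b,c)\in\mathcal N}\ \max_{j,k,h:\ 2^{j+h}\le n}\Big\{\tfrac13Q_{j,k,h}(b,c)-jk^*-h\Big\}.
\end{equation}
Here $\inf\emptyset=\infty$. We set $\Rn=0$ if $\hat\lambda=0$, which has vanishing probability. All dyadic block lengths enter~\eqref{eq:R}, so there is no bandwidth or trimming fraction to choose.

\begin{thm}[Under the null]\label{thm:H0}
Under $\mathcal H_0$ and Assumption~E, for every $x\ge0$,
\[
\limsup_{n\to\infty}\P(\Rn>x)\le3^{(p+1)/2}e^{-x}.
\]
\end{thm}

Hence rejecting when $\Rn>\log(1/\alpha)+\frac{p+1}2\log3$ gives asymptotic level $\alpha$. This holds for every bounded design, and no long-run variance needs to exist or to be positive.

\begin{thm}[Under local alternatives]\label{thm:HA}
Let $\mathcal H_A$ and Assumptions~C, D, and~E hold. For a sequence $x_n\ge1$, put
\[
\nu_n:=\Big(\frac{x_n+\log(n/m)}m\Big)^{1/2}.
\]
There is $c_0>0$, depending only on $p$, $\Sigma$, and the constants and limits in the assumptions, such that $\P(\Rn>x_n)\to1$ in each of the following cases:
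\begin{itemize}
\item[(a)] $\|\delta\|/\nu_n\to\infty$ and $\varrho\le c_0\|\delta\|$;
\item[(b)] $p=1$ and $\delta^2/\nu_n\to\infty$, with arbitrary $\varrho\in[0,1]$.
\end{itemize}
\end{thm}

In particular, if $\varrho=0$ and $\tau=[n\zeta]$, the test is consistent whenever $\sqrt n\|\delta\|\to\infty$. Near an end of the sample, $m\|\delta\|^2/\log(n/m)\to\infty$ suffices.

The critical value above is conservative. The two theorems immediately show how to keep the exact asymptotic size of the eigenvalue tests, at an arbitrarily small cost in the rate.

\begin{corollary}[Exact size]\label{cor:size}
Let $\varrho=0$, let Assumptions~D and~E hold, and let $x_n\to\infty$. Reject when the $\mathscr S_n$-test rejects or $\Rn>x_n$. This test has the same asymptotic size as the $\mathscr S_n$-test and never has smaller power. It is consistent for $\tau=[n\zeta]$ whenever $n\|\delta\|^2/x_n\to\infty$. The same is true with $\mathscr T_n$ in place of $\mathscr S_n$.
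\end{corollary}

\subsection{Detection boundary}
Fix $\beta$, $\zeta\in(0,1)$, a unit vector $v\in\R^p$, and a profile $\Gamma$ as in Assumption~D. Consider the alternatives
\begin{equation}\label{eq:local}
\tau=[n\zeta],\qquad\delta=t_nv,\qquad t_n>0 .
\end{equation}
With $\chi(s):=\mathbf 1\{s>\zeta\}$, let
\[
\mathcal K:=\big\{w\in\R^p:\ \text{for some }q\in\R^p,\ \ \Gamma(s)\{q+v\chi(s)\}=w\ \text{ for almost all }s\in[0,1]\big\}.
\]
If $w\in\mathcal K$, the residuals from the constant slope $\beta-t_nq$ have the same cross-moment with the regressors at all times. That cross-moment can then be attributed to the errors. The variance of these residuals still jumps, by $t_n^2v^\top w$. This leads to three \emph{types} and three rates $r_n$:
\begin{center}
\begin{tabular}{lll}
\toprule
Type & Condition & $r_n$\\
\midrule
I & $\mathcal K=\emptyset$ & $n^{-1/2}$\\
II & $\mathcal K\ne\emptyset$ and $v^\top w\ne0$ for all $w\in\mathcal K$ & $\max\{n^{-1/2},\min(\varrho,n^{-1/4})\}$\\
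III & $v^\top w=0$ for some $w\in\mathcal K$ & $\max\{n^{-1/2},\varrho\}$\\
\bottomrule
\end{tabular}
\end{center}

For large $\varrho$, the set $\mathcal N$ may contain normals of vertical hyperplanes, which correspond to infinite slopes. Any one of the following conditions makes them harmless:
\begin{itemize}
\item[(F1)] $\varrho\le\varrho_0$, where $\varrho_0>0$ is a small constant depending on the same quantities as $c_0$;
\item[(F2)] there is no $q\ne0$ for which $\Gamma(s)q$ is almost everywhere a constant vector orthogonal to $v$ (this always holds if $p=1$);
\item[(F3)] a bound $\|\beta\|<B$ is known, and $\mathcal N$ is restricted to those $b$ that satisfy $A(\beta')^\top b=0$ for some $\|\beta'\|\le B$.
\end{itemize}
The restriction in (F3) retains the true normal, so Theorem~\ref{thm:H0} is unaffected.

\begin{thm}[Detection boundary]\label{thm:boundary}
Consider the alternatives~\eqref{eq:local} and any sequence $\varrho(n)\in[0,1]$.
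\begin{itemize}
\item[(i)] Let Assumptions~D$^+$ and~E hold, together with one of (F1)--(F3). If $t_n\to0$ and $t_n/r_n\to\infty$, then $\Rn\to\infty$ in probability.
\item[(ii)] Let $\phi_n$ be any tests with $\limsup\E\phi_n\le\alpha$ along every sequence of null models that satisfies Assumption~E and Assumption~D$^+$ with profile $\Gamma$. Let $t_n/r_n\to0$. For each $\alpha'>\alpha$ there is a bounded design satisfying Assumption~D$^+$ with profile $\Gamma$ such that, under~\eqref{eq:local} with independent $\mathsf N(0,\bm I)$ errors $e_i$,
\[
\limsup_{n\to\infty}\E\phi_n\le\alpha' .
\]
For type~III, the same conclusion holds whenever $t_n\le c_1\varrho$, for a constant $c_1>0$.
\end{itemize}
\end{thm}

The test does not use $\Gamma$, $\zeta$, $v$, or the type. The null models in the proof of (ii) have independent, absolutely continuous errors and slopes within $O(t_n)$ of $\beta$. Thus neither independence nor the bound in (F3) would improve the rates.

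\begin{remark}\label{rem:mix}
Suppose that Assumption~E is imposed with some $\omega,\varpi>0$ satisfying $\omega\varpi<4$. Then, even for $\varrho=0$, there is $\gamma<1/2$ such that the conclusion of Theorem~\ref{thm:boundary}(ii) holds with $t_n=n^{-\gamma}$ for types~II and~III. No valid test then attains the rate $n^{-1/2}$ for all designs.
\end{remark}

\section{Applications}\label{sec:appl}
\subsection{Calibration and trending designs}
If $\Gamma$ is continuous and nonsingular at $\zeta$, the type is~I. Indeed, $w\in\mathcal K$ would give $\Gamma(\zeta)q=\Gamma(\zeta)(q+v)$. Consider, for instance, the calibration of one device against another at the equidistant levels $z_i=i/(n+1)$. Here $\Gamma(s)=s^2$, and changes with $\sqrt n|\delta|\to\infty$ are detected without knowing the error variance of either device or the correlation between their errors.

The two-dimensional design simulated by \citet{P19} has $\Gamma(s)=z(s)z(s)^\top$ with $z(s)=100(s,s^{3/2})^\top$. Since $\Gamma(s)\to0$ as $s\to0$, the vector $\Gamma(s)q$ can be constant on $(0,\zeta)$ only if it vanishes there, which forces $q=0$. Hence (F2) holds. Moreover, $\mathcal K=\emptyset$ because $(\Delta_1-\Delta_\zeta)v\ne0$. The rate is again $n^{-1/2}$ for every $\varrho$.

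\subsection{Designs that change together with the slope}
Let $p=1$. Assumption~D excludes $0\in\mathcal K$, so type~III does not occur. If $w\in\mathcal K$, then $\Gamma=w/q$ before $\zeta$ and $\Gamma=w/(q+v)$ after $\zeta$. Conversely, any two distinct positive levels can be written in this form. So the type is~II exactly when $\Gamma$ is almost everywhere a step function with a single jump, located at $\zeta$.

Let $p\ge2$, and take a unit vector $w\perp v$. Put $\Gamma^{-1}=2\bm I_p$ before $\zeta$ and $\Gamma^{-1}=2\bm I_p+vw^\top+wv^\top$ after $\zeta$. The choice $q=2w$ shows that $w\in\mathcal K$, so the type is~III. If $\varrho=1$, a sufficiently small \emph{fixed} change is therefore undetectable.

Theorem~\ref{thm:boundary}(ii), applied to these two examples, shows that no test can improve on~\eqref{eq:worst} for all designs. Conversely, Theorem~\ref{thm:HA} attains~\eqref{eq:worst} for $\tau=[n\zeta]$ under Assumptions~D and~E alone. For $p=1$, use part (a) along the indices with $\varrho\le n^{-1/4}$ and part (b) along the others. This proves the claim made in the introduction.

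\section{Conclusions}
Using the whole eigenvector equation in place of the smallest eigenvalue improves the detection rate from $n^{-1/4}$ to the optimal $n^{-1/2}$. Prior knowledge of the error covariance matrix matters for the rate only for types~II and~III, where the design can imitate the effect of the change. The gains have a price: the explicit critical value is conservative, and computing $\Rn$ requires a non-convex minimization in $2p+1$ variables. Our results are asymptotic, and we have not studied finite-sample performance or the estimation of $\tau$.

\appendix
\section{Proofs}\label{sec:proofs}
The letter $C$ denotes positive constants that do not depend on $n$, $b$, or $c$. All $\Op$ and $\op$ terms are uniform in $(b,c)$. Let $b_1$ and $b_2$ be the unit vectors in the directions of $\Sigma^{1/2}(-\beta^\top,1)^\top$ and $\Sigma^{1/2}(-(\beta+\delta)^\top,1)^\top$. They are the normals of the two hyperplanes, and $P_l:=\bm I-b_lb_l^\top$ are the projections onto these hyperplanes. The singular values of $A(\beta)$ and $A(\beta+\delta)$ lie in $[C^{-1},C]$. Hence, for an index set $J$ inside regime $l$,
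\begin{equation}\label{eq:signal}
\sum_{i\in J}(u^\top\mu_i)^2\ge C^{-1}\|P_lu\|^2\,\lambda_{\min}\Big(\sum_{i\in J}z_iz_i^\top\Big),\qquad u\in\R^{p+1}.
\end{equation}

We use the following part of \citet[Theorem~4.1]{SY96}. Let $\xi_i$ be centered random variables with mixing coefficients at most $Ck^{-\theta}$. If $2<r<r'$ and $\theta\ge rr'/\{2(r'-r)\}$, then $\E|\sum_{i\le n}\xi_i|^r\le C'n^{r/2}\max_i\|\xi_i\|_{L^{r'}}^r$, where $C'$ depends only on $C,\theta,r,r'$. Take $r'=2+\omega/2$ and $\theta=1+\varpi$. The condition $\omega\varpi>4$ says that $\theta>r'/(r'-2)$, so a suitable $r>2$ exists, and we fix it. Deleting terms does not increase mixing coefficients. Thus, for every deterministic index set $J$,
\begin{equation}\label{eq:mom}
\E\|N_J\|^r\le C|J|^{r/2},\qquad N_J:=\sum_{i\in J}(W_iW_i^\top-\mu_i\mu_i^\top-\Omega).
\end{equation}
Since $r/2>1$, such bounds extend to the maximum of the partial sums over an interval \citep[Theorem~1]{M76}. Relation~\eqref{eq:mom} also gives
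\begin{equation}\label{eq:lam}
\hat\lambda\ge\lambda_{\min}(\Omega)-\Op(n^{-1/2}),\qquad\hat\lambda=\Op(1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Write $G_k=\sum_{i\le k}\mu_i\mu_i^\top$ and $N_k=N_{\{1,\dots,k\}}$, so that $\lambda_k-k\sigma^2=\lambda_{\min}(G_k+N_k)$. If $u_k$ is a corresponding unit eigenvector, then
\[
u_k^\top N_ku_k\le u_k^\top(G_k+N_k)u_k=\lambda_k-k\sigma^2\le b_1^\top N_kb_1+Cn\|\delta\|^2 .
\]
As $n\|\delta\|^2=o(\sqrt n)$, we get $\max_ku_k^\top G_ku_k=\Op(\sqrt n)$. Fix $s\in(0,\zeta)$. By~\eqref{eq:signal} and Assumption~D, $\max_{k\ge ns}\|P_1u_k\|=\op(1)$. Also, $\E\max_{k\le ns}\|N_k\|\le C\sqrt{ns}$. Letting $n\to\infty$ and then $s\to0$ yields
\[
\max_k|\lambda_k-k\sigma^2-b_1^\top N_kb_1|=\op(\sqrt n).
\]
The same argument applies to $\widetilde\lambda_k$ with $b_2$, which may then be replaced by $b_1$ because $b_2-b_1\to0$. Put $V_k=\sum_{i\le k}\{(b_1^\top e_i)^2-\sigma^2\}$. The difference $b_1^\top N_kb_1-V_k=2\sum_{i\le k}(b_1^\top\mu_i)(b_1^\top e_i)$ is $\Op(\|\delta\|\sqrt n)$ uniformly in $k$. Therefore, uniformly in $k$,
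\[
\lambda_k=k\sigma^2+V_k+\op(\sqrt n),\qquad\widetilde\lambda_k=(n-k)\sigma^2+V_n-V_k+\op(\sqrt n).
\]
These expansions also hold for $\delta=0$, with the same $V_k$.

By \citet{H84}, the invariance principle holds for a centered sequence that is bounded in $L^{r'}$, satisfies $\sum_k\alpha_e(k)^{1-2/r'}<\infty$, and has a positive limiting variance. So $V_{[n\cdot]}/\sqrt n$ converges weakly to a nonzero multiple of a Wiener process. For each $k$, one side of $k$ contains the first or the last third of the sample. Divide the denominators in $\mathscr S_n$ by $\sqrt n$ and those in $\mathscr T_n$ by $n^2$. Up to $\op(1)$, they are bounded below, for all $k$ at once, by the smaller of the distances of $V_{[n\cdot]}/\sqrt n$ from the affine functions on these two thirds. The distance is uniform for $\mathscr S_n$ and squared $L^2$ for $\mathscr T_n$, and its limit is almost surely positive. Consequently, each statistic changes by $\op(1)$ when $\delta$ is replaced by $0$.
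\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H0}]
\emph{The true pair is admissible.} Take $(b,c)=(b_1,\Omega b_1)$. The first condition in~\eqref{eq:N} holds with $s=\sigma^2$. By~\eqref{eq:rho} and~\eqref{eq:mom},
\[
\frac{1-\varrho}n\sum_i(b_1^\top W_i)^2\le(1-\varrho)(1+\varrho)\sigma^2+\Op(n^{-1/2})\le(1+\varrho)\lambda_{\min}(\Omega)+\Op(n^{-1/2}).
\]
By~\eqref{eq:lam}, the second condition holds with probability tending to one. So does $\hat\lambda\ge\lambda_*:=1/(2C_E)$. It suffices to bound the maximum in~\eqref{eq:R} at this pair, with $\hat\lambda$ replaced by $\lambda_*$. Denote the resulting quadratic forms by $Q^\circ_{j,k,h}$, and note that now $S_J=N_Jb_1$.

\emph{Large penalties.} We have $Q^\circ_{j,k,h}\le\|N_I\|^2/(\lambda_*^2|I|)$ for $I=I_{j,k}$ and all $h$. By~\eqref{eq:mom} and Markov's inequality, the probability that some term in~\eqref{eq:R} with $jk^*+h>H$ is positive is at most
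\begin{equation}\label{eq:tail}
C\sum_{j,l\ge1}\max(H,jl)^{-r/2}.
\end{equation}
This bound does not depend on $n$, and it tends to zero as $H\to\infty$ because $r>2$.

\emph{A fixed triple $(j,k,h)$.} Cut each of the $2^h$ intervals $J$ into $O(n^{1/4})$ blocks of length at most $n^{3/4}$, each followed by a gap of length $[\sqrt n]$. By~\eqref{eq:mom}, the gaps contribute $\op(\sqrt n)$ to $S_J$. By the inequality of \citet{VR59}, the joint characteristic function of the block sums differs from the product of their characteristic functions by at most $Cn^{1/4}\alpha_e([\sqrt n])\to0$. After normalization by $|I|^{1/2}$, the covariance matrices of the block sums have a bounded sum, and their $r$th moments sum to $O(n^{1/4-r/8})\to0$. By Lyapunov's theorem, every subsequence has a further subsequence along which $(|I|^{-1/2}S_J)_J$ converges in distribution to independent centered Gaussian vectors $(\xi_J)_J$, possibly degenerate.

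Along this subsequence, $Q^\circ_{j,k,h}$ converges in distribution to $Q=\|\sum_Ja_J\|^2$, where
\[
a_J=\Big(\sum_{J'}\xi_{J'}\xi_{J'}^\top+\lambda_*^2\bm I\Big)^{-1/2}\xi_J,\qquad\sum_Ja_Ja_J^\top\preceq\bm I .
\]
The law of $Q$ is unchanged if the $a_J$ are multiplied by independent random signs $\epsilon_J$. With an independent $g\sim\mathsf N(0,\bm I)$ and the inequality $\cosh u\le e^{u^2/2}$,
\[
\E e^{Q/3}=\E\exp\Big(\sqrt{2/3}\sum_J\epsilon_Jg^\top a_J\Big)\le\E e^{\|g\|^2/3}=3^{(p+1)/2}.
\]
The portmanteau theorem gives $\limsup_n\P(Q^\circ_{j,k,h}/3\ge x+jk^*+h)\le3^{(p+1)/2}e^{-x-jk^*-h}$.

Finally, sum over the finitely many triples with $jk^*+h\le H$, using
\[
\sum_{j,k,h}e^{-jk^*-h}\le\frac2{e-1}\sum_{j\ge1}\frac1{e^j-1}<\frac{2\cdot0.83}{e-1}<1 .
\]
Add~\eqref{eq:tail} and let $H\to\infty$.
\end{proof}

On the event $\{\Rn\le x_n,\hat\lambda>0\}$ there is a pair $(b,c)\in\mathcal N$ for which the maximum in~\eqref{eq:R} is at most $x_n+1$. Call such a pair \emph{accepted}. For any pair, write
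\[
a:=\Omega b-c,\qquad d_J:=\frac1{|J|}\sum_{i\in J}\mu_i\mu_i^\top b+a,\qquad\text{so that}\quad S_J=|J|d_J+N_Jb .
\]
The next lemma is the basis of both power results.

\begin{lemma}\label{lem:accept}
Let Assumption~E hold, and fix $\eta\in(0,1)$. Let $I=I_{j,k}$ be a deterministic sequence of intervals and let $x_n\ge1$, with $\ell_n:=x_n+jk^*=o(n2^{-j})$. There are deterministic integers $h$ with $2^h=O(\ell_n)$ such that, simultaneously for all accepted pairs and all unit vectors $u$,
\[
|u^\top d_I|\le\eta\max_J|u^\top d_J|+\Op\big(\sqrt{\ell_n/|I|}\big),
\]
where $J$ runs over the intervals of level $j+h$ inside $I$.
\end{lemma}

\begin{proof}
Let $h\ge1$ be the least integer for which $\ell:=3(\ell_n+1+h)$ satisfies $8\ell\le\eta^22^h$. Then $2^h=O(\ell_n)$ and $\ell=O(\ell_n)$. For large $n$ we have $2^{j+h}\le n$, so that $Q_{j,k,h}\le\ell$ at an accepted pair, and also $|J|\le4|I|2^{-h}$. By~\eqref{eq:mom} and~\eqref{eq:lam},
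\[
K^2:=\hat\lambda^2+|I|^{-1}\Big(\|N_I\|^2+\sum_J\|N_J\|^2\Big)=\Op(1).
\]
Put $M=\max_J|u^\top d_J|$. The Cauchy--Schwarz inequality, applied to~\eqref{eq:Q}, gives
\[
(u^\top S_I)^2\le\ell\Big\{\sum_J(u^\top S_J)^2+|I|\hat\lambda^2\Big\}\le\ell\big\{8|I|^22^{-h}M^2+2K^2|I|\big\}.
\]
Since $|u^\top S_I|\ge|I|\,|u^\top d_I|-K|I|^{1/2}$, we obtain $|u^\top d_I|\le\eta M+3K\sqrt{\ell/|I|}$.
\end{proof}

\begin{lemma}\label{lem:near}
Let $\mathcal H_A$ and Assumptions~D and~E hold with $\varrho\le1/4$. Put $l_0=1$ if $\tau\ge[n/2]$ and $l_0=2$ otherwise. Then $\|P_{l_0}b\|^2\le C\varrho+\op(1)$ for all $(b,c)\in\mathcal N$.
\end{lemma}

\begin{proof}
The half $I_{1,l_0}$ lies inside regime $l_0$. Evaluating its Gram matrix at $b_{l_0}$ gives $\hat\lambda\le(1+\varrho)\sigma^2+\op(1)$. By~\eqref{eq:signal}, \eqref{eq:mom}, and Assumption~D,
\[
n^{-1}\sum_i(b^\top W_i)^2\ge C^{-1}\|P_{l_0}b\|^2+(1-\varrho)\sigma^2-\op(1).
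\]
Insert both bounds into~\eqref{eq:N}, and note that $\sigma^2\le\frac43\|\Omega\|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HA}]
In both cases $\nu_n\to0$. Let $j$ be the least integer with $n2^{-j}\le m$. The intervals $I^{(1)}=I_{j,1}$ and $I^{(2)}=I_{j,2^j}$ have between $[m/2]$ and $m$ elements, and $I^{(l)}$ lies inside regime $l$. Both have $k^*=1$, so Lemma~\ref{lem:accept} applies to them with remainder $\Op(\nu_n)$. Suppose that an accepted pair exists.

First take $u=b_l$. Then $u^\top d_J=b_l^\top a$ for every $J\subseteq I^{(l)}$, and the lemma with $\eta=1/2$ gives
\begin{equation}\label{eq:one}
|b_l^\top a|\le\Op(\nu_n),\qquad l=1,2 .
\end{equation}
Next, if $P_lb\ne0$, take $u=P_lb/\|P_lb\|$. For $J\subseteq I^{(l)}$,
\[
u^\top d_J=\|P_lb\|\,\frac1{|J|}\sum_{i\in J}(u^\top\mu_i)^2+u^\top a .
\]
The average is at most a constant $C_1\ge1$ for every $J$. By~\eqref{eq:signal} and Assumption~C, we may choose $C_1$ so that it is at least $C_1^{-1}$ for $J=I^{(l)}$. The lemma with $\eta=1/(2C_1^2)$ gives
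\begin{equation}\label{eq:two}
\|P_lb\|\le C\|a\|+\Op(\nu_n),\qquad l=1,2 .
\end{equation}
Let $\vartheta=\|P_1-P_2\|$ be the sine of the angle between the two normals. For $z=\delta/\|\delta\|$,
\[
C^{-1}\|\delta\|\le b_1^\top A(\beta+\delta)z=b_1^\top(P_2-P_1)A(\beta+\delta)z\le C\vartheta .
\]
Moreover, $\|P_lb\|=\|bb^\top-b_lb_l^\top\|$, so $\vartheta\le\|P_1b\|+\|P_2b\|$. Together with~\eqref{eq:two}, this yields
\begin{equation}\label{eq:three}
\|\delta\|\le C\|a\|+\Op(\nu_n).
\end{equation}

(a) For small $c_0$, we have $\varrho\le1/4$, and Lemma~\ref{lem:near} gives $|b_{l_0}^\top b|\ge1/2$ outside an event of vanishing probability. By~\eqref{eq:rho} and~\eqref{eq:N},
\[
\|a-(\sigma^2-s)b\|\le\varrho(\sigma^2+s)\le2\varrho\sigma^2+\tfrac14|\sigma^2-s| .
\]
Taking the inner product with $b_{l_0}$ and using~\eqref{eq:one}, we find $|\sigma^2-s|\le8\varrho\sigma^2+\Op(\nu_n)$. Hence $\|a\|\le C\varrho+\Op(\nu_n)$, and~\eqref{eq:three} becomes $\|\delta\|\le C_2\varrho+\Op(\nu_n)$. If $c_0\le1/(2C_2)$, this inequality holds with probability tending to zero.

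(b) The $2\times2$ matrix with rows $b_1^\top$ and $b_2^\top$ has determinant $\pm\vartheta$. Therefore $\|a\|\le(|b_1^\top a|+|b_2^\top a|)/\vartheta\le\Op(\nu_n/|\delta|)$ by~\eqref{eq:one}. Now~\eqref{eq:three} implies $\delta^2\le\Op(\nu_n)$, which again holds with probability tending to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(i)]
Write $t=t_n$ and fix $x_n=x\ge1$. Theorem~\ref{thm:HA}(a) covers type~III. It also covers type~II along the indices with $\varrho\le n^{-1/4}$. It remains to treat type~I with $\sqrt n\,t\to\infty$ and type~II with $\sqrt n\,t^2\to\infty$. Suppose that an accepted pair exists.

\emph{The drift is uniformly small.} Define $q\in\R^p$ and $y\in\R$ by $\Sigma^{-1/2}b=((q-y\beta)^\top,y)^\top$. Then $C^{-1}\le\|q\|+|y|\le C$. Put
\[
f(s):=\Gamma(s)\{q+ytv\chi(s)\},\qquad d(s):=A(\beta+tv\chi(s))f(s)+a .
\]
By Assumption~D$^+$, for a dyadic index interval $J$ of bounded level, $d_J$ differs by $O(n^{-1/2})$ from the average of $d(\cdot)$ over the corresponding subinterval of $[0,1]$. The vector $a$ cancels in this comparison, so the error is uniform in $(b,c)$.

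Each coordinate of $d(\cdot)$ is a linear combination of the constant function and the entries of $\Gamma$ and $\chi\Gamma$. Thus $d(\cdot)$ belongs to a fixed finite-dimensional subspace $\mathcal F$ of $L^\infty$. The functions in $\mathcal F$ whose averages vanish on all dyadic intervals of level $j$ form a decreasing sequence of subspaces with trivial intersection. One of these subspaces, say at level $j_0$, is therefore trivial. By equivalence of norms on $\mathcal F$, there is $\kappa\in(0,1]$ such that
\[
\max_k\|d_{I_{j_0,k}}\|\ge\kappa\|d\|_\infty-O(n^{-1/2}).
\]
Apply Lemma~\ref{lem:accept} with $\eta=\kappa/2$ to each of the $2^{j_0}$ intervals. The integers $h$ are bounded, so the left-hand side is at most $\frac\kappa2\|d\|_\infty+\Op(n^{-1/2})$. It follows that $\|d\|_\infty\le\Op(n^{-1/2})$.

\emph{Consequences of the type.} Let $L=\left[\begin{smallmatrix}\bm I_p&0\\-\beta^\top&1\end{smallmatrix}\right]\Sigma^{1/2}$, and write $La=-(w^\top,w_0)^\top$. Then
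\[
Ld(s)=\begin{bmatrix}f(s)-w\\t\chi(s)v^\top f(s)-w_0\end{bmatrix}.
\]
Using the last coordinate first for $s<\zeta$ and then for $s>\zeta$, we obtain
\begin{equation}\label{eq:fw}
\|f-w\|_\infty\le\Op(n^{-1/2}),\qquad|v^\top w|\le\Op(n^{-1/2}/t).
\end{equation}
Consider the fixed linear map $\Lambda(q',y',w'):=\Gamma(\cdot)\{q'+y'v\chi(\cdot)\}-w'$, for which $f-w=\Lambda(q,yt,w)$. A linear functional on a finite-dimensional space that vanishes on the kernel of a linear map is bounded by a multiple of the norm of the image. For type~I, $\Lambda=0$ implies $y'=0$. For type~II, $\Lambda=0$ and $v^\top w'=0$ together imply $y'=0$. Hence~\eqref{eq:fw} gives
\begin{equation}\label{eq:y}
|y|\le\Op(n^{-1/2}/t)\ \text{ for type I},\qquad|y|\le\Op(n^{-1/2}/t^2)\ \text{ for type II}.
\end{equation}
In both cases, $|y|\le\op(1)$.

\emph{The contradiction.} Under (F3), $|y|\ge C^{-1}$ by construction. Under (F1), the same bound holds with probability tending to one by Lemma~\ref{lem:near}, since the last coordinate of $\Sigma^{-1/2}b_{l_0}$ is bounded away from zero. Under (F2), the relations $\Lambda=0$ and $v^\top w'=0$ imply $y'=0$ and then $q'=0$. So~\eqref{eq:fw} also gives $\|q\|\le\Op(n^{-1/2}/t)=\op(1)$, whereas $\|q\|+|y|\ge C^{-1}$. In each case, \eqref{eq:y} shows that an accepted pair exists with probability tending to zero.
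\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(ii)]
We use Le Cam's comparison of two mixtures. Write $t=t_n$.

\emph{A random design.} Divide $[0,\zeta]$ into $\tau$ equal cells and $(\zeta,1]$ into $n-\tau$ equal cells. Let $\Gamma_i$ be the average of $\Gamma$ over the $i$th cell. Then $\sum_{i\le k}\Gamma_i=n\Delta_{k/n}+O(1)$ uniformly in $k$. Take $z_i=\Gamma_i^{1/2}\xi_i$, where the $\xi_i$ are independent and uniform on $\{-1,1\}^p$. The $z_i$ are bounded, with $\E z_i=0$ and $\E z_iz_i^\top=\Gamma_i$. Given $\epsilon>0$, Kolmogorov's inequality provides $K$ such that
\[
\mathcal D_n:=\Big\{z:\max_k\Big\|\sum_{i\le k}z_iz_i^\top-n\Delta_{k/n}\Big\|\le K\sqrt n\Big\}
\]
has probability at least $1-\epsilon$. Here $z$ ranges over the finitely many possible designs.

Let $\P^1_z$ be the law of the data under~\eqref{eq:local} with standard normal errors. We construct null laws $\P^0_z$ with the same design, satisfying Assumption~E uniformly in $z$, such that the two mixtures over $z$ are $o(1)$ apart in total variation. This suffices. Indeed, the level condition along a maximizing sequence gives $\max_{z\in\mathcal D_n}\E^0_z\phi_n\le\alpha+o(1)$, and hence
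\[
\min_{z\in\mathcal D_n}\E^1_z\phi_n\le\frac{\alpha+\epsilon+o(1)}{1-\epsilon}.
\]
One then chooses $\epsilon$ small.

Along the indices with $r_n=n^{-1/2}$, simply replace $\delta$ by $0$. The Kullback--Leibler divergence is $O(nt^2)=o(1)$, uniformly in $z$.

\emph{Matching two moments.} Along the remaining indices, the type is II or III and $t/\varrho\to0$. For type~II we also have $nt^4\to0$. Choose $w\in\mathcal K$ and a corresponding $q$, with $v^\top w=0$ in the case of type~III. Put $q_i=q+v\chi_i$. No cell straddles $\zeta$, so $\Gamma_iq_i=w$ for all $i$. Take the null slope $\beta'=\beta-tq$ and the null means $\mu_i'=A(\beta')z_i$. If $g$ is the last column of $\Sigma^{-1/2}$, then $\mu_i=\mu_i'+t(q_i^\top z_i)g$. Averaging over $z_i$,
\begin{equation}\label{eq:match}
\E(\mu_i-\mu_i')=0,\qquad\E(\mu_i\mu_i^\top-\mu_i'\mu_i'^\top)=F+t^2\chi_i(v^\top w)gg^\top,
\end{equation}
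where
\[
F:=t\{A(\beta')wg^\top+gw^\top A(\beta')^\top\}+t^2(q^\top w)gg^\top
\]
does not depend on $i$ and satisfies $\|F\|\le Ct$.

\emph{Matching the distributions.} For a vector $a$ and a symmetric matrix $M$, let $\psi[a,M]$ be the function on $\R^{p+1}$ that vanishes outside the unit ball, is a polynomial of degree at most two on the ball, and satisfies
\[
\int\psi(u)\,du=0,\qquad\int u\,\psi(u)\,du=a,\qquad\int uu^\top\psi(u)\,du=M .
\]
The Gram matrix of the monomials on the ball is nonsingular. So $\psi$ exists, is unique and linear in $(a,M)$, and $\|\psi\|_\infty\le C(\|a\|+\|M\|)$. Let $\varphi$ be the standard normal density. Under $\P^0_z$, let the $W_i$ be independent with densities
\[
\varphi(u-\mu_i)+\psi\big[\mu_i'-\mu_i,\ \mu_i'\mu_i'^\top+F-\mu_i\mu_i^\top\big](u).
\]
The second term is $O(t)$, and the first is bounded away from zero on the unit ball. For small $t$, this is therefore a probability density. It has mean $\mu_i'$, covariance matrix $\bm I+F$, and uniformly bounded moments of each order. Since $\|F\|\le Ct\le\varrho/2$, the law $\P^0_z$ satisfies $\mathcal H_0$ and Assumption~E with $\sigma^2=1$.

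Both mixtures are product measures, because the $z_i$ are independent. By linearity and~\eqref{eq:match}, their $i$th marginal densities differ by
\[
\psi\big[0,-t^2\chi_i(v^\top w)gg^\top\big].
\]
The marginal density under the alternative is bounded away from zero on the unit ball. The $\chi^2$-divergence between the two mixtures is thus at most $\exp\{Cnt^4(v^\top w)^2\}-1$. For type~II, it tends to zero. For type~III, the mixtures are identical. In that case the construction needs only $t\le c_1\varrho$ with $c_1$ small, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:mix}]
Put $\gamma_0=(1+\varpi)(2+\omega)/\{(2+\varpi)(4+\omega)\}$. The inequality $\omega\varpi<4$ is equivalent to $\gamma_0<1/2$. Choose $\max(\gamma_0,1/4)<\gamma<1/2$, and set
\[
t=n^{-\gamma},\qquad\pi=t^{(4+\omega)/(2+\omega)},\qquad\ell=\lceil\pi^{-1/(1+\varpi)}\rceil .
\]
Start from the laws $\P^0_z$ just constructed, whose errors have covariance matrix $\bm I+F$. As $nt^4\to0$, their mixture is $o(1)$ away from the alternative mixture. Split the indices into consecutive blocks of length $\ell$. Independently for each block, with probability $\pi$, replace all its errors by independent centered normal vectors with covariance matrix $\bm I+F+\pi^{-1}(\|F\|\bm I-F)$.

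The new errors have covariance matrix $(1+\|F\|)\bm I$, so~\eqref{eq:rho} holds with $\varrho=0$. Their moments of order $4+\omega$ are at most $C\{1+\pi(t/\pi)^{2+\omega/2}\}=2C$. For $k\ge\ell$, we have $\alpha_e(k)=0$. For $k<\ell$, the past and the future are independent conditionally on no replacement in the block that they share, so $\alpha_e(k)\le3\pi\le3k^{-1-\varpi}$. Finally, the probability of any replacement is at most $(n/\ell+1)\pi\le n^{1-\gamma/\gamma_0}+\pi\to0$. The mixtures remain $o(1)$ apart, and the preceding proof applies.
\end{proof}

\end{document}
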